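# A Short Proof of Uncertainty Propagation for Distributional Projection Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional reinforcement learning (RL), the error of a return estimate cannot be observed, whereas its one-step Bellman residual can be estimated. Zanger, Böhmer and Spaan (2024) connect the two for ensembles of projections through a Bellman-type inequality in the $1$-Wasserstein distance. We prove this inequality directly on cumulative distribution functions, using one linear decomposition and one change of variables. The argument needs no couplings, no duality and no auxiliary lemmas on mixtures or pushforwards. It also covers arbitrary reward distributions, while the original proof treats finitely supported ones.

## 1 Introduction

An agent that explores optimistically needs to know how wrong its value estimates may be. Temporal difference (TD) learning reveals only part of this error, since an estimate can agree with a bootstrapped target that is itself wrong. Local errors must therefore be *propagated* along the transitions of the environment.

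Zanger et al. (2024) study this problem for *projection ensembles*, in which several models approximate the same return distribution through different projections. Their main theorem (Theorem 3 there) bounds the distance to the ensemble's fixed point by a local residual plus the discounted expected distance at the next state-action pair. Their exploration bonus is derived from this bound.

In this paper, we prove the theorem by working with cumulative distribution functions (CDFs) throughout. In these coordinates, the $1$-Wasserstein distance is an $L^1$ norm, the ensemble is an average, and the Bellman operator is an average of affine substitutions.

The contributions are the following:

(1) We give a self-contained proof of the propagation theorem. Its only tools are the triangle inequality for integrals, Tonelli's theorem and a linear change of variables. The proof places no condition on the supports or moments of the rewards.

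(2) We show by a two-state example that the bound can be attained, and that the moduli of the projections must be measured in the $1$-Wasserstein distance.

## 2 Related Work

The closest work is that of Zanger et al. (2024), to whom the theorem and the split of the error at the bootstrapped target are due. Their proof first establishes a convexity lemma for mixtures by combining optimal couplings, and then a scaling lemma for pushforwards by means of quantile functions. It joins these with the triangle inequality for the Wasserstein distance, after restricting rewards to a finite support so that the Bellman operator becomes a finite mixture. We know of no other proof of the full statement. A related recursion for posterior variances appears in O'Donoghue et al. (2018).

The step that concerns the Bellman operator alone can be obtained in several other ways, all descending from the contraction result of Bellemare et al. (2017). Wu et al. (2023, Lemma D.1) prove a bound of this kind through Kantorovich duality. Bellemare et al. (2023, Theorem 4.25) and Hong et al. (2025) derive contraction from three properties of a metric, concerning translation, scaling and mixtures, each of which must be verified. These routes also reach other metrics, but for the present theorem neither duality nor the three separate properties are needed.

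The use of CDFs is not our idea. Rowland et al. (2018) use them to prove contraction in the Cramér distance, and Bellemare et al. (2023, Chapter 4) treat general $\ell_p$ distances. Wang et al. (2026) develop the linear action on CDF differences, bounding translation, discounting and averaging in turn. Our Bellman step is the $L^1$ form of this calculation, done in one line and without a supremum over states. The CDF formula for the $1$-Wasserstein distance is classical (Vallender, 1974), and Zanger et al. use it for other results in their appendix. Our contribution is only the observation that this formula carries the whole theorem, including the ensemble step, so that both lemmas and the restriction on rewards can be dropped.

## 3 Background

We consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, discount factor $\gamma\in[0,1]$ and a fixed policy $\pi$. From a pair $(s,a)$, the process generates a reward $R_0\sim\mathcal R(\cdot|s,a)$, a successor $S_1\sim P(\cdot|s,a)$ and an action $A_1\sim\pi(\cdot|S_1)$. We write $\mathbb E_{s,a}$ for the expectation over $(R_0,S_1,A_1)$. Reward distributions are arbitrary elements of $\mathscr P(\mathbb R)$, the set of probability distributions on the real line.

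### 3.1 Distributional reinforcement learning

For $\nu\in\mathscr P(\mathbb R)$, let $F_\nu$ be its CDF and $F_\nu^{-1}(\tau)=\inf\{z:F_\nu(z)\ge\tau\}$ its quantile function. For $p\in[1,\infty)$, the $p$-Wasserstein distance is

$$
w_p(\nu,\nu')=\Big(\int_0^1\big|F_\nu^{-1}(\tau)-F_{\nu'}^{-1}(\tau)\big|^p\,d\tau\Big)^{1/p}.
$$

We allow the value $\infty$ and set $0\cdot\infty=0$. For $\eta,\eta'\in\mathscr P(\mathbb R)^{\mathcal S\times\mathcal A}$, we abbreviate $w_p(\eta(s,a),\eta'(s,a))$ to $w_p(\eta,\eta')(s,a)$ and denote its supremum over $(s,a)$ by $\bar w_p(\eta,\eta')$.

The *distributional Bellman operator* $\mathcal T^\pi$ is defined by letting $\mathcal T^\pi\eta(s,a)$ be the law of $R_0+\gamma Z$, where $Z$ has conditional law $\eta(S_1,A_1)$ given $(R_0,S_1,A_1)$. For $\gamma>0$, this definition reads

$$
F_{\mathcal T^\pi\eta(s,a)}(z)=\mathbb E_{s,a}\Big[F_{\eta(S_1,A_1)}\Big(\frac{z-R_0}{\gamma}\Big)\Big].\tag{1}
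$$

### 3.2 Projection ensembles

A *projection* is a map from $\mathscr P(\mathbb R)$ into a set of representable distributions. It need not be linear. Given projections $\Pi_1,\dots,\Pi_M$, the *projection mixture operator* is

$$
\Omega_M\nu=\frac1M\sum_{i=1}^M\Pi_i\nu,
$$

applied separately at each state-action pair. Constants $c_i\in[0,\infty)$ are *$w_p$-moduli* of the projections if

$$
w_p(\Pi_i\nu,\Pi_i\nu')\le c_i\,w_p(\nu,\nu')\qquad\text{for all }\nu,\nu'\in\mathscr P(\mathbb R)\text{ and all }i.
$$

We write $\bar c_1=\frac1M\sum_i c_i$.

## 4 Error propagation with projection ensembles

### 4.1 From one-step errors to total errors

The following is the main theorem of Zanger et al. (2024). They assume that $\Omega_M\mathcal T^\pi$ is a contraction, but only the existence of a fixed point is needed.

**Theorem 1.** *Let $\Pi_1,\dots,\Pi_M$ have $w_1$-moduli $c_1,\dots,c_M$, and let $\eta_E^\pi$ be a fixed point of $\Omega_M\mathcal T^\pi$. Then every estimate $\hat\eta\in\mathscr P(\mathbb R)^{\mathcal S\times\mathcal A}$ satisfies, at every $(s,a)$,*

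$$
w_1(\hat\eta,\eta_E^\pi)(s,a)\le w_1(\hat\eta,\Omega_M\mathcal T^\pi\hat\eta)(s,a)+\bar c_1\gamma\,\mathbb E_{s,a}\big[w_1(\hat\eta,\eta_E^\pi)(S_1,A_1)\big].\tag{2}
$$

Appendix A.1 contains the complete proof. It writes the error as a difference of CDFs and takes $L^1$ norms. The factor $\bar c_1$ comes from averaging over the ensemble, and the factor $\gamma$ is the Jacobian of the substitution in Eq. (1).

### 4.2 The role of the moduli

Zanger et al. introduce the moduli $c_i$ for a general $p$ and use $p=1$ when proving their theorem. The next proposition shows that Theorem 1 loses nothing by making this choice explicit, because the statement is false for every $p>1$.

**Proposition 2.** *There are an MDP, a single projection $\Pi$ and an estimate $\hat\eta$ with the following properties. For every $p\in[1,\infty)$, the constant $2^{1/p}$ is a $w_p$-modulus of $\Pi$, and $\Pi\mathcal T^\pi$ is a contraction in $\bar w_p$. At one state, Eq. (2) with $\bar c_1=2^{1/p}$ is an equality between positive numbers if $p=1$, and it fails if $p>1$.*

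The example is given in Appendix A.2 and plays no part in the proof of Theorem 1.

## 5 Conclusion

We have proved the propagation theorem for projection ensembles by a short calculation with CDFs, valid for all reward distributions. The simplification rests on the fact that $w_1$ is a norm of a CDF difference. This fact is specific to scalar returns and to $p=1$, which is the setting of the theorem.

## A Appendix

### A.1 Proof of Theorem 1

We first recall why

$$
w_1(\nu,\nu')=\int_{\mathbb R}|F_\nu(z)-F_{\nu'}(z)|\,dz.\tag{3}
$$

Consider the points $(z,\tau)\in\mathbb R\times(0,1)$ at which exactly one of $\tau\le F_\nu(z)$ and $\tau\le F_{\nu'}(z)$ holds. Since $\tau\le F(z)$ is equivalent to $F^{-1}(\tau)\le z$, the two sides of Eq. (3) are the area of this set, computed by horizontal and by vertical slices.

*Proof of Theorem 1.* Fix $(s,a)$ and put $\nu=\mathcal T^\pi\hat\eta(s,a)$ and $\nu'=\mathcal T^\pi\eta_E^\pi(s,a)$. The fixed point equation says $\eta_E^\pi(s,a)=\Omega_M\nu'$, so

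$$
F_{\hat\eta(s,a)}-F_{\eta_E^\pi(s,a)}=\big(F_{\hat\eta(s,a)}-F_{\Omega_M\nu}\big)+\frac1M\sum_{i=1}^M\big(F_{\Pi_i\nu}-F_{\Pi_i\nu'}\big).
$$

Taking $L^1$ norms and using Eq. (3) and the moduli gives

$$
w_1(\hat\eta,\eta_E^\pi)(s,a)\le w_1(\hat\eta,\Omega_M\mathcal T^\pi\hat\eta)(s,a)+\bar c_1\,w_1(\nu,\nu').
$$

If $\gamma=0$, then $\nu=\nu'$ and we are done. Otherwise let $\Delta=F_{\hat\eta(S_1,A_1)}-F_{\eta_E^\pi(S_1,A_1)}$. By Eqs. (1) and (3), Tonelli's theorem and the substitution $z=R_0+\gamma u$,

$$
\begin{aligned}
w_1(\nu,\nu')
&=\int_{\mathbb R}\Big|\mathbb E_{s,a}\,\Delta\Big(\frac{z-R_0}{\gamma}\Big)\Big|\,dz
\;\le\;\mathbb E_{s,a}\int_{\mathbb R}\Big|\Delta\Big(\frac{z-R_0}{\gamma}\Big)\Big|\,dz\\
&=\gamma\,\mathbb E_{s,a}\int_{\mathbb R}|\Delta(u)|\,du
\;=\;\gamma\,\mathbb E_{s,a}\big[w_1(\hat\eta,\eta_E^\pi)(S_1,A_1)\big].\qquad\blacksquare
\end{aligned}
$$

No integrability assumption is hidden here. The function $\Delta$ is one of finitely many bounded Borel functions, and every integral over $\mathbb R$ has a nonnegative integrand, so each step is valid in $[0,\infty]$.

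### A.2 Proof of Proposition 2

*Proof.* Take two states $s_0,s_1$ and a single action, which we omit from the notation. Both states move to $s_1$ with reward zero, and $\gamma=1/4$. Writing $\delta_x$ for the point mass at $x$, define

$$
\Pi\nu=\delta_{\rho(\nu)},\qquad \rho(\nu)=2\int_{1/2}^1\kappa\big(F_\nu^{-1}(\tau)\big)\,d\tau,\qquad \kappa(x)=\min\{1,\max\{0,x\}\}.
$$

This map takes values in $\{\delta_x:x\in[0,1]\}$ and fixes each element of that set. Since $\kappa$ is $1$-Lipschitz, Jensen's inequality yields

$$
w_p(\Pi\nu,\Pi\nu')=|\rho(\nu)-\rho(\nu')|\le\Big(2\int_{1/2}^1\big|F_\nu^{-1}-F_{\nu'}^{-1}\big|^p\,d\tau\Big)^{1/p}\le2^{1/p}\,w_p(\nu,\nu').
$$

At both states, $\mathcal T^\pi\eta$ has quantile function $\frac14F^{-1}_{\eta(s_1)}$. Hence $\Pi\mathcal T^\pi$ contracts $\bar w_p$ by the factor $2^{1/p}/4\le1/2$, and its fixed point is $\eta_E^\pi\equiv\delta_0$.

Now let $\hat\eta(s_0)=\delta_{1/4}$ and $\hat\eta(s_1)=\frac12(\delta_0+\delta_1)$. Then

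$$
\Pi\mathcal T^\pi\hat\eta(s_0)=\Pi\big(\tfrac12\delta_0+\tfrac12\delta_{1/4}\big)=\delta_{1/4},
$$

so the residual at $s_0$ is zero. The errors $w_1(\hat\eta,\eta_E^\pi)$ at $s_0$ and $s_1$ are $1/4$ and $1/2$. With $\bar c_1=2^{1/p}$, Eq. (2) at $s_0$ therefore reads $1/4\le2^{1/p}/8$. This is an equality for $p=1$ and is false for $p>1$. $\blacksquare$
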